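\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,tcolorbox,hyperref}
\setlist{itemsep=2pt,topsep=3pt,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\vstar}{v^{\star}}
\newcommand{\gstar}{\gamma^{\star}}
\newcommand{\req}{\mathtt{Req}}
\newcommand{\bx}{\bar{x}}

\title{Limits of Robust Sharing of Reusable Public Resources:\\ Anonymous Metered Prices and Finite Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-monetary allocation of $L$ identical reusable items among agents with i.i.d.\ multi-round demands, each of which is met by a single reservation or lost. Banerjee, Fikioris and Tardos gave a pseudo-market in which every agent secures half of her \emph{ideal utility}, up to an additive loss, however the others behave. They showed that one half is optimal for a single item. This leaves room for improvement in two places, the constant for $L\ge2$ and the additive loss. For each we prove an impossibility result and a matching guarantee.

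For the constant we consider \emph{metered} pseudo-markets. These run an arbitrary history-dependent auction in each round, provided that it treats the bidders symmetrically and that a winner may take a shorter reservation at the same per-round rate. Rates are at most $o(T)$ over $T$ rounds. For long horizons and worst-case durations, the best fraction that such a market can guarantee to an agent with fair share $\alpha<\min\{1/2,1/L\}$ is exactly
\[
\frac{g^L-1}{g^L-\alpha L},\qquad\text{where}\quad g=1+\frac{1-\alpha L}{(1-\alpha)L}.
\]
As $\alpha\to0$ this tends to $1-(1+1/L)^{-L}$, which exceeds $1/2$ for $L\ge2$ but stays below $1-1/e$ however many items there are. A posted-price mechanism attains the bound for a designated agent. If all shares are at most $\alpha$, it comes within $\alpha$ of the bound for all agents at once.

For the additive loss we consider one item and \emph{arbitrary} mechanisms. Let $k$ be the maximum duration and $m=\alpha T/k$. We show that the original mechanism guarantees a fraction $\frac12-\frac1{2\sqrt{\pi m}}-\frac3m$. With $n$ equal shares, no mechanism improves the second term for all agents, even in its constant, when $m$, $n/m$ and $k/\sqrt m$ tend to infinity.
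\end{abstract}

\section{Introduction}

The aim of this paper is to find out how much a pseudo-market can promise to each user of a reusable public resource. Consider a facility that owns $L$ identical sequencers and hands out credits to the laboratories it serves. A laboratory learns at short notice that it needs a machine, needs it for many consecutive rounds, and cannot wait. It would like a guarantee that does not rest on the good conduct of the other laboratories.

Banerjee, Fikioris and Tardos~\cite{BFT23} gave such a guarantee. Their benchmark is an agent's \emph{ideal utility}: what she would get without competition if her usage were limited to her fair share. They showed that a first-price auction with a reserve on multi-round requests lets every agent secure half of this benchmark, up to a lower-order term, and that with one item no mechanism does better.

Their guarantee is still one half when there are many items, although scarcity no longer explains the loss. Independent demands average out, so a planner who sees them can serve almost everyone when $L$ is large. One might hope to recover this by replacing the fixed reserve with congestion prices, prices learned over time, or a different auction. Most such designs keep two features of the original mechanism:
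\begin{itemize}
\item \emph{Anonymity:} shares determine endowments, but within an auction one agent's bid is as good as another's.
\item \emph{Metering:} a winner pays a per-round rate, and she pays proportionally less if she books fewer rounds.
\end{itemize}
We determine exactly what can be guaranteed by mechanisms with these two features. The answer is larger than one half, and it is bounded away from one.

The facility may also care about the lower-order term. An allocation period can have very many rounds and still allow each laboratory only a modest number of experiments. For a single item we identify the resulting loss, and show that with many agents and long demands no mechanism avoids it.

\subsection{Overview of results and techniques}

There are $n$ agents, $T$ rounds and $L$ items. Demands are i.i.d., last at most $k$ rounds, and must be met by one reservation made when they arise. For a share $\alpha<\min\{1/2,1/L\}$, define
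\begin{equation}\label{eq:gstar}
\gstar=\gstar(L,\alpha)=\frac{g^L-1}{g^L-\alpha L},\qquad g=1+\frac{1-\alpha L}{(1-\alpha)L}.
\end{equation}
For comparison, the guarantee of~\cite{BFT23}, with the reserve tuned to the agent's share, is $1/(2-\alpha)$. The two agree when $L=1$ and in the limit $\alpha L\to1$. Everywhere else $\gstar$ is strictly larger. As $\alpha\to0$ it tends to $1-(1+1/L)^{-L}$, which runs through $1/2,\,5/9,\,37/64,\dots$ towards $1-1/e$.

\begin{itemize}
\item In Section~\ref{sec:guar} we give a posted-price mechanism in which a designated agent with share $\alpha$ secures a fraction $\gstar-o(1)$ as $T\to\infty$ (Theorem~\ref{thm:guar}). If all shares are at most $\alpha$, it can instead secure $\gstar-\alpha-o(1)$ for all agents simultaneously. The price is exponential in the number of occupied items, and is scaled by an index that rises when the facility is full and falls otherwise. The mechanism uses no distributional information.

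\item In Section~\ref{sec:hard} we prove our main result (Theorem~\ref{thm:hard}). With sufficiently many competitors, long demands and a long horizon, no anonymous metered pseudo-market with rates $o(T)$ guarantees more than $\gstar+\e$. The auction may have any bid space, may be randomized, may depend on the entire history, and may be designed with knowledge of the agent's distribution. The agent may use any strategy.

Her competitors buy items at geometrically increasing price thresholds, with reservations that expire together. Since the auction is arbitrary, it has no posted price to compare with a threshold. The competitors therefore bid by \emph{imitating the agent}, either as she bids when she wants an item or as she bids when she does not. We show that one of three such imitations always works.

\item In Section~\ref{sec:horizon} we turn to one item and a finite horizon. The relevant parameter is $m=\alpha T/k$, the number of longest demands that fit in a fair share. The relative error in~\cite{BFT23} is $O(k/(\beta\sqrt T))$, where $\beta\le\alpha$ is the agent's ideal usage. We sharpen it, for the same mechanism, to $1/(2\sqrt{\pi m})+3/m$ (Theorem~\ref{thm:quota}). We then show that under \emph{every} mechanism some agent's guarantee falls short of one half by $(1-o(1))/(2\sqrt{\pi m})$, for equal shares and $m,\,n/m,\,k/\sqrt m\to\infty$ (Theorem~\ref{thm:horizon}).
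\end{itemize}

The first impossibility result does not cover personalized prices, subsidies, or bookings that cannot be shortened. The second covers all mechanisms, but does not apply when $n$ and $k$ stay fixed as $T$ grows.

\subsection{Paper Outline}

Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:ideal} define the model, the class of mechanisms and the benchmark. Sections~\ref{sec:guar} and~\ref{sec:hard} treat $L$ items, and Section~\ref{sec:horizon} treats finite horizons. One proof is deferred to Appendix~\ref{app}.

\section{Related Literature}\label{sec:lit}

This paper draws on two lines of work: (i) robust allocation without money, and (ii) online pricing of limited capacity.

Ideal utility was introduced by Gorokh, Banerjee and Iyer~\cite{GBI21} for single-round demands. Their factor $1/2$ was raised to $2-\sqrt2$ in~\cite{LHFBT25} and to $5/8$ in~\cite{LFBT25}, the latter by charging more when more agents bid. Both papers also bound what static strategies achieve in their auctions. The results of Cs\'oka~\cite{Cso25,Cso26} give the optimal single-round factor $1-1/e$. That constant comes from rounds in which nobody wants the one item. Ours has a different origin, since it persists when a planner would lose almost nothing.

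For multi-round demands the closest work is~\cite{BFT23}, from which we take the model, the benchmark, and the idea of bidding according to the no-competition request policy. Fikioris, Banerjee and Tardos~\cite{FBT25} give distribution-dependent guarantees for a reusable item under dynamic max-min fairness. To our knowledge, $1/(2-\alpha)$ is the best worst-case robust factor stated so far for $L$ reusable items. A general route to robust guarantees is to compensate agents for the externalities of each other's reports~\cite{CLRT24,Cso25}; Lin et al.~\cite{LOFBT26} use it for queued single-round jobs. Such mechanisms are not metered, and we do not claim that they obey the bound $\gstar$. Without strategic behavior, Aminian, Niazadeh and Nuti~\cite{ANN26} obtain a factor $1-\sqrt{2/(\pi L)}+O(1/L)$ for $L$ reusable units under Poisson arrivals.

Exponential prices are standard in online admission control~\cite{AAP93}, and $1-(1+1/L)^{-L}$ is the ratio of Kalyanasundaram and Pruhs~\cite{KP00} for online $b$-matching. Our proofs balance buyer surplus against revenue, as in the analysis of posted prices~\cite{FGL15}. Our index is a virtual queue, analyzed by quadratic drift~\cite{Nee10}, and our adversary manages its budget with a multiplier in the manner of adaptive pacing~\cite{BG19}.

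With one item, a fixed reserve acts as a quota in the sense of Jackson and Sonnenschein~\cite{JS07}. Ball and Kattwinkel~\cite{BK23} prove finite-sample optimality of quotas for linked decisions, and Blanchard and Jaillet~\cite{BJ24} study convergence rates of incentive-compatible allocation without money. For robust single-round guarantees, the additive loss is only $O(\log T)$ for a fixed, sufficiently regular distribution~\cite{Cso26}. In our finite-horizon bound, agents run their strategies on fictitious types from a tilted law. This device is also used in~\cite[Appendix~F]{CI27}, for a logarithmic bound in a different model.

\section{Reusable Items and Metered Pseudo-Markets -- Basic Setting}\label{sec:model}

\subsection{Allocating Identical Reusable Items}

We use the model of~\cite{BFT23}. Agent $i\in[n]$ has fair share $\alpha_i>0$, with $\sum_i\alpha_i=1$. In each round $t\in[T]$ she privately draws a type $(V_i[t],K_i[t])\in\mathbb R_+\times[k]$ from a distribution $\mathcal F_i$ with finite mean, independently across rounds and agents.

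A \emph{reservation} gives an agent one item for at most $k$ consecutive rounds, starting in the current round, and is never interrupted. An agent is \emph{free} in round $t$ if none of her earlier reservations covers $t$. Only a free agent can make a reservation. Her round-$t$ demand is \emph{served} if in round $t$ she obtains a reservation of length at least $K_i[t]$. She then gains $V_i[t]K_i[t]$, and otherwise the demand is lost. In particular, a demand cannot be pieced together from several reservations. A final reservation may run past round $T$. Reservations and payments are public.

We write $U$ for the total utility of the agent under consideration, whom we call Alice. A guarantee for Alice must hold against every joint strategy of the other agents. They may collude and may know her distribution and strategy, but they do not see her current type.

\subsection{Metered Pseudo-Markets}

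\begin{definition}[Metered pseudo-market]\label{def:metered}
Agent $i$ receives $\alpha_iLT$ credits at the start and none later. Before each round the principal announces an auction, chosen in any way from the history. The auction has a set of bids, including a null bid that never wins, and a maximum duration in $[k]$ for each bid. A randomized rule maps the bids of the free agents to a set of winners, at most one per vacant item, and to a \emph{rate} in $[0,R]$ for each winner. We require:
\begin{itemize}
\item \emph{Anonymity.} Permuting the bids of the free agents permutes the distribution of the outcome accordingly.
\item \emph{Metering.} Each agent accompanies her bid with any duration $d\ge1$ up to that bid's maximum. The choice of $d$ does not affect the winners or rates of this auction. A winner gets an item for $d$ rounds and pays $d$ times her rate. Losers pay nothing.
\end{itemize}
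Balances are kept nonnegative by forbidding unaffordable submissions, but an agent with at least $kR$ credits may submit anything. The rate cap satisfies $1\le R=o(T)$.
\end{definition}

The cap says that one transaction uses a vanishing fraction of an endowment. With such a cap and uniformly random tie-breaking, the mechanism of~\cite{BFT23} is metered. There a bid is a rate, its maximum duration is $1$ below the reserve and $k$ otherwise, and the highest bids win and are paid. Second-price and uniform-price auctions, lotteries, and posted prices offered in random order are metered too, with any history-dependent parameters. A bid may even declare a duration on which the allocation and rate depend arbitrarily, provided the winner may take fewer rounds at that rate.

\section{Individual Benchmarks: Ideal Utility and the Robustness Factor}\label{sec:ideal}

A \emph{request policy} assigns a random indicator $\req$ to each type $(V,K)$. Put
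\[
q=\E[\req],\qquad x=\E[K\,\req],\qquad y=\E[VK\,\req].
\]
Without competition, each decision of a free agent accounts for $1+(K-1)\req$ rounds, which is $1-q+x$ on average. This leads to the following form of the benchmark of~\cite{BFT23}.

\begin{definition}[Ideal utility]
The ideal utility $\vstar$ of agent $i$ is the maximum of $y/(1-q+x)$ over request policies whose usage $\beta=x/(1-q+x)$ is at most $\alpha_iL$.
\end{definition}

From now on $\req$ is an optimal policy. Since $q\le x\le kq$, we have
\begin{equation}\label{eq:ideal}
x=\beta(1-q+x),\qquad y=\vstar(1-q+x),\qquad x(1-\beta)\le\beta,\qquad \vstar\le y\le k\vstar .
\end{equation}

Until the end of Section~\ref{sec:hard}, fix $\alpha<1/2$ with $a:=\alpha L<1$. For $s>0$ define
\begin{equation}\label{eq:ladder}
g=1+\frac{1-a}{sL},\qquad \sigma_j=\frac1{sL}\sum_{i=0}^{j-1}g^i=\frac{g^j-1}{1-a},\qquad G=\sigma_L,\qquad \gamma(s)=\frac{G}{1+G}=\frac{g^L-1}{g^L-a}.
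\end{equation}
Thus $\gstar=\gamma(1-\alpha)$. At $s=1-\alpha$ we have $G\ge1/(1-\alpha)$, so $\gstar\ge1/(2-\alpha)$, with strict inequality for $L\ge2$.

\begin{lemma}\label{lem:gamma}
Let $1-\alpha\le s\le1$. Then $g^L\le e$ and $G\le4$, and $\gamma(s/(1+\e))\le\gamma(s)+\e/2$ for all $\e>0$. Moreover, $\gstar\le\gamma(1)+\alpha\le1-1/e+\alpha$.
\end{lemma}

\begin{proof}
Since $s\ge1-a$, we have $g\le1+1/L$. Hence $g^L\le e$ and $G\le(e-1)/s\le4$. Dividing $s$ by $1+\e$ multiplies $1/(sL)$ by $1+\e$ and $g$ by at most $1+\e/L$, so it raises $\ln G$ by at most $2\e$. As a function of $\ln G$, the ratio $G/(1+G)$ is increasing and $\frac14$-Lipschitz. For the last claim take $s=1$ and $\e=\alpha/(1-\alpha)\le2\alpha$, and use $G\le e-1$.
\end{proof}

\section{Allocating Several Reusable Items: Robustness Guarantees}\label{sec:guar}

The mechanism takes as input $\alpha$ and a set $W$ of \emph{watched} agents with total share $s\ge1-\alpha$. We will take $W$ to be everyone, or everyone except a designated agent. Let $g,\sigma_j,G$ be given by~\eqref{eq:ladder}, let $\eta=T^{-1/2}$, and assume $T\ge k^2$.

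\begin{tcolorbox}[colback=white]
\textbf{Indexed Price Ladder.} Give agent $i$ a budget of $\alpha_iLT$ and set the index to $\rho[1]=0$. In round $t$:
\begin{enumerate}
\item The rate when $j<L$ items are occupied is $\rho[t]g^j$. Each free agent submits a duration and the set of values $j$ at which she accepts. She must be able to afford each of them.
\item All agents take turns in a uniformly random order, which is then published. An agent who accepts the occupancy at her turn buys her reservation at the corresponding rate.
\item The round is \emph{congested} if agents in $W$ now hold all $L$ items, and \emph{open} otherwise. If it is congested, set $\rho[t+1]=\rho[t]+\eta G$. If it is open, set $\rho[t+1]=\max\{\rho[t]-\eta,0\}$.
\end{enumerate}
\end{tcolorbox}

In this section $O(\cdot)$ hides dependence on $k$, $L$ and Alice's share, but not on any distribution or strategy. We first show that on every sample path there are many open rounds, and that their prices are covered by the watched agents' budgets. Let $\mathcal O$ be the set of open rounds, and let $h[t]$ be the number of items held by $W$ after the sales of round $t$.

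\begin{lemma}\label{lem:index}
Whatever the agents do, the index never exceeds $\bar\rho=8T^{1/4}$, and
\[
|\mathcal O|\ge\gamma(s)T-O(T^{3/4}),\qquad \sum_{t\in\mathcal O}\rho[t]\,(1+\sigma_{h[t]})\le T+O(\sqrt T).
\]
\end{lemma}

\begin{proof}
List the $h[t]$ reservations of $W$ that cover round $t$ in order of purchase. The $i$-th was bought when at least $i-1$ items were occupied. It was bought fewer than $k$ rounds before $t$, when the index was at least $\rho[t]-4\eta k$. The rates of these reservations therefore sum to at least $sL\sigma_{h[t]}(\rho[t]-4\eta k)$. Since $W$ owns $sLT$ credits,
\begin{equation}\label{eq:rent}
\sum_{t=1}^T\rho[t]\sigma_{h[t]}\le T+16\eta kT .
\end{equation}
Squaring the update rule and summing gives, for every $\tau\le T$,
\begin{equation}\label{eq:drift}
\rho[\tau+1]^2\le2\eta\Bigg(\sum_{t\le\tau,\ t\notin\mathcal O}G\rho[t]-\sum_{t\le\tau,\ t\in\mathcal O}\rho[t]\Bigg)+16\eta^2T .
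\end{equation}
In a congested round $\sigma_{h[t]}=G$. So~\eqref{eq:rent}, \eqref{eq:drift} and $\eta k\le1$ give $\rho[\tau+1]^2\le50\eta T\le\bar\rho^2$. The bound on $|\mathcal O|$ follows from
\[
\bar\rho\ge\rho[T+1]\ge\eta\big(G(T-|\mathcal O|)-|\mathcal O|\big).
\]
Finally, \eqref{eq:drift} with $\tau=T$ gives $\sum_{t\in\mathcal O}\rho[t]\le\sum_{t\notin\mathcal O}\rho[t]\sigma_{h[t]}+8\eta T$. Add $\sum_{t\in\mathcal O}\rho[t]\sigma_{h[t]}$ to both sides and apply~\eqref{eq:rent}.
\end{proof}

In particular, all rates are at most $3\bar\rho=o(T)$, so the ladder is a metered pseudo-market.

Alice would like to buy only in open rounds, but whether a round is open depends on the agents who come after her. She therefore uses a forecast. Let $j[t]$ be the number of items held by other agents at her turn in round $t$. Call $t$ \emph{green} if some earlier round had the same value of $j$, and the latest such round was open.

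\begin{tcolorbox}[colback=white]
\textbf{Green-Round Policy.} Let $\delta=T^{-1/4}$.
\begin{itemize}
\item A green round in which Alice is not resting is a \emph{trial}. If $\req=1$ in a trial, she rests for the next $K-1$ green rounds.
\item In a trial with $\req=1$, she buys $K$ rounds with probability $1-\delta$. She buys at no other time.
\item Once her balance is below $3k\bar\rho$ she stops buying, although the trials continue to be counted.
\end{itemize}
\end{tcolorbox}

At the start of a round Alice knows which values of $j$ would make it green, so she can submit this policy as a bid. She is free at every trial, because at least $K-1$ rounds separate a purchase from the next trial.

\begin{theorem}\label{thm:guar}
Suppose that Alice has share at most $\alpha$ and that $W$ contains all the other agents. Against any behavior of the others, the Green-Round Policy gives her
\[
\E[U]\ge\vstar T\big(\gamma(s)-O(T^{-1/4})\big).
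\]
In particular:
\begin{enumerate}[label=(\alph*)]
\item if her share is $\alpha$ and $W$ is everyone else, she secures the fraction $\gstar-O(T^{-1/4})$;
\item if all shares are at most $\alpha$ and $W=[n]$, every agent secures the fraction $\gstar-\alpha-O(T^{-1/4})$.
\end{enumerate}
\end{theorem}

The policy runs Alice's no-competition process on a clock that advances only in green rounds. These make up a $\gamma(s)$ fraction of the horizon, so the work lies in showing that she can pay.

\begin{proof}
\emph{From open rounds to green rounds.} Let $\mathcal G$ be the set of green rounds. For $t\in\mathcal G$, let $t^-$ be the latest earlier round with $j[t^-]=j[t]$. All the others are watched, so $j[t]=j[t^-]\le h[t^-]<L$. Hence at each trial Alice is offered an item at rate $\rho[t]g^{j[t]}$.

The map $t\mapsto t^-$ is an injection from $\mathcal G$ to $\mathcal O$. It misses at most one open round for each $j<L$. Also $\rho[t]\le\rho[t^-]+4\eta(t-t^-)$ and $\sum_{t\in\mathcal G}(t-t^-)\le LT$. By Lemma~\ref{lem:index}, on every sample path,
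\begin{equation}\label{eq:green}
|\mathcal G|\ge\gamma(s)T-O(T^{3/4}),\qquad\sum_{t\in\mathcal G}\rho[t](1+\sigma_{j[t]})\le T+O(\sqrt T).
\end{equation}

Let $\mathcal T$ be the set of trials and put $\lambda[t]=1+(K[t]-1)\req[t]$, so that $\sum_{t\in\mathcal T}\lambda[t]\ge|\mathcal G|$. If $u$ is a rest round of the trial $t$, then $\rho[t]\le\rho[u]+\eta(u-t)$. The intervals from each trial to its last rest round are disjoint, and only the last rest can be cut off by the horizon. Therefore $\sum_{t\in\mathcal T}\rho[t]\lambda[t]\le\sum_{t\in\mathcal G}\rho[t]+\eta kT+k\bar\rho$, and
\begin{equation}\label{eq:trials}
\sum_{t\in\mathcal T}\rho[t](\lambda[t]+\sigma_{j[t]})\le T+O(\sqrt T).
\end{equation}

\emph{Payments.} Let $\xi[t]$ be Alice's Bernoulli$(1-\delta)$ coin. For $t\in\mathcal T$ define
\[
X[t]=\rho[t]\Big(\xi[t]K[t]\req[t]\,g^{j[t]}-(1-\delta)\beta\,(\lambda[t]+\sigma_{j[t]})\Big),
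\]
and let $X[t]=0$ otherwise. Condition on the past, the others' bids in round $t$, and the order. These determine $\rho[t]$, $j[t]$ and whether $t\in\mathcal T$, and they are independent of Alice's current type and coins. Using $g^j=1+(1-a)\sigma_j$, $\beta\le a$ and~\eqref{eq:ideal}, the conditional mean of $X[t]$ at a trial is
\[
(1-\delta)\rho[t]\Big(x-\beta(1-q+x)+\big(x(1-a)-\beta\big)\sigma_{j[t]}\Big)\le0 .
\]
Let $\widetilde X$ be the martingale sum obtained by subtracting these conditional means from the $X[t]$. By~\eqref{eq:trials}, Alice pays at most $\widetilde X+(1-\delta)\beta T+O(\sqrt T)$ in total. Since $|X[t]|\le5k\rho[t]$, inequality~\eqref{eq:green} gives $\E[\widetilde X^2]=O(\bar\rho T)=O(T^{5/4})$.

Her budget is $\alpha_iLT\ge\beta T$. So for large $T$ she stops buying only if $\widetilde X\ge\delta\alpha_iLT/2$. By Chebyshev's inequality, this has probability $O(T^{-1/4})$.

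\emph{Utility.} Each trial before she stops has conditional expected utility $(1-\delta)y$. Hence
\[
\E[U]\ge(1-\delta)\,y\,\big(\E|\mathcal T|-O(T^{3/4})\big).
\]
By~\eqref{eq:ideal}, $y\,\E|\mathcal T|=\vstar\,\E\sum_{t\in\mathcal T}\lambda[t]\ge\vstar\,\E|\mathcal G|$ and $y\le k\vstar$. The main claim now follows from~\eqref{eq:green}. Part (a) is the case $s=1-\alpha$. Part (b) is the case $s=1$, together with Lemma~\ref{lem:gamma}.
\end{proof}

\section{Impossibility Result for Metered Pseudo-Markets}\label{sec:hard}

The ladder remembers only one number besides the current reservations and balances. We now show that neither more memory nor a more elaborate auction helps.

\begin{theorem}\label{thm:hard}
Let $\alpha<\min\{1/2,1/L\}$, $0<\e\le\min\{1,1/\alpha-2\}$ and $n\ge1+8L/\e$. Let Alice have share $\alpha$, and let the other agents have equal shares. For every sufficiently large $k$ there is a type distribution for Alice with the following property. For every family of metered pseudo-markets, one per horizon, all sufficiently large $T$, and every strategy of Alice, the other agents have a joint strategy under which
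\[
\E[U]\le(\gstar+\e)\,\vstar T .
\]
\end{theorem}

\begin{remark}
Take $\alpha=1/n$ and let $n\to\infty$ with $L$ fixed. By Theorems~\ref{thm:guar}(b) and~\ref{thm:hard}, the best long-run fraction that a metered pseudo-market can guarantee to all of $n$ equal agents, over all bounded durations, tends to $1-(1+1/L)^{-L}$.
\end{remark}

\begin{remark}
A planner who sees the types does much better when $L$ is large. She can run each agent's no-competition process from its stationary law, keep each request with probability $1-\delta$, and grant kept requests while items last. The number of other agents with a kept request in progress is a sum of independent indicators with mean at most $(1-\delta)L$. By the Chernoff bound, each agent gets a fraction at least $(1-\delta)(1-e^{-\delta^2L/2})$. With $\delta=L^{-1/3}$, this tends to $1$.
\end{remark}

To see the idea, suppose that the auction simply posts a price, and that one credit is worth $\nu$ units of utility to Alice. The other agents act as a single adversary. When it holds $j$ items, it buys another as soon as the price is at most $g^{j-L}/\nu$, and it keeps all its items until a common deadline. While it holds few items, Alice finds low prices, but the adversary spends little. While it holds many, it spends more, but Alice's surplus is small. The thresholds make the weighted sum of these two quantities the same for every $j$. The deadlines are close compared with the length of Alice's demands, so the adversary spends almost nothing while she is being served. Finally, it adjusts $\nu$ to keep its spending proportional to hers.

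A general auction raises a further difficulty. Alice might bid when she has no demand, in order to obstruct the adversary or to raise its payments. The three kinds of imitation below deal with this.

\subsection{The instance and the adversary}

Take $s=(1-\alpha)/(1+\e)$ in~\eqref{eq:ladder}, and put
\[
\omega=\frac\alpha s\le1,\qquad\bx=\frac a{1-a},\qquad\phi_j=\bx\,(1-g^{j-L}),\qquad\zeta=\phi_0 .
\]
Then $g=1+\omega/\bx$, and
\begin{equation}\label{eq:phi}
\phi_L=0,\qquad\phi_j-\phi_{j+1}=\omega g^{j-L},\qquad\frac\zeta{1+\zeta}=a\,\gamma(s)\le a\Big(\gstar+\frac\e2\Big),
\end{equation}
where the inequality is Lemma~\ref{lem:gamma}.

Alice has type $(1,k)$ with probability $q=\bx/(k+\bx)$, and type $(0,1)$ otherwise. Requesting exactly the first type gives usage $a$, so $\vstar=a$. We have $qk\le\bx$, and $q\le1/2$ for large $k$. Put
\[
w=\lfloor\sqrt k\rfloor,\qquad\delta=w^{-1/2},\qquad M=\sqrt{RT}.
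\]

Fix the mechanism and Alice's strategy. Let $U[t]$ and $P[t]$ be her utility and payment from a reservation made in round $t$, and let $Q[t]$ be the total payment of the others in round $t$. Put $D[t]=\sum_{u\le t}(\omega Q[u]-P[u])$.

The adversary divides the horizon into \emph{windows} of $w$ rounds, the last possibly shorter. Suppose a window starts in round $t$. If $D[t-1]\ge\e aT/2$, the adversary \emph{quits} and never bids again. Otherwise it uses the multiplier
\[
\nu=\max\{D[t-1],0\}/M
\]
throughout the window. Its \emph{level} $j$ starts at $0$ in each window, and counts the items it has won in the Buy rounds of that window, as defined below. Let $\ell$ be the number of rounds left in the window, including the current one.

If Alice is not free or $j=L$, the adversary does not bid. Otherwise the round is \emph{contested}. The adversary then picks one free agent with at least $kR$ credits, the \emph{clone}, and all its other agents submit the null bid.

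\begin{lemma}\label{lem:clone}
For large $T$, a clone exists in every contested round before the adversary quits.
\end{lemma}

\begin{proof}
Let $B=(1-\alpha)LT$ be the others' total endowment. Alice pays at most $aT$, and $D<\e aT/2$ at the start of the window. So the others have paid at most
\[
\frac{(1+\e/2)aT}{\omega}+wkR=\frac{1+\e/2}{1+\e}B+o(T)\le\Big(1-\frac\e4\Big)B+o(T).
\]
Those who hold items own at most $LB/(n-1)\le\e B/8$ credits. The free ones thus own at least $\e B/8-o(T)>nkR$.
\end{proof}

Consider a contested round, and condition on everything the adversary knows before bidding, including the announced auction. Call Alice's submission \emph{useful} if her type is $(1,k)$ and she makes a non-null bid with duration $k$. Only a useful submission can give her utility. Let $p\le q$ be its conditional probability. Let $\mu_1$ and $\mu_0$ be the conditional laws of her bid given that the submission is useful and not useful, respectively. If $p=0$, let $\mu_1$ be the null bid. The adversary can compute these laws from her strategy and its own earlier play.

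Suppose that two free agents bid independently from $\mu_u$ and $\mu_v$, where $u,v\in\{0,1\}$, and that all other bids are null. Let $\pi_{uv}$ be the expected rate of the first agent, counted as zero when she loses. Let $Y$ be the probability that she wins when $(u,v)=(1,0)$. By anonymity, these numbers are the same whether the first agent is Alice or the clone. The clone follows the first rule that applies, using fresh randomness.
\begin{itemize}
\item \textbf{Buy.} If $Y\ge\delta$ and $\nu\pi_{10}\le g^{j-L}Y$, bid from $\mu_1$ with duration $\ell$.
\item \textbf{Drain.} If $\nu(\pi_{01}-\pi_{10})\ge2\bx$, bid from $\mu_1$ with duration $1$.
\item \textbf{Shadow.} Otherwise, bid from $\mu_0$ with duration $1$.
\end{itemize}
Metering makes Buy legal: a useful bid allows duration $k$, and hence duration $\ell\le k$. All of the adversary's reservations expire by the end of the window.

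\subsection{Bounding Alice's utility}

Let $j^+$ be the level after the round. It equals $j+1$ if the clone wins a Buy round, and $j$ otherwise. Define
\[
Z[t]=U[t]+\nu\big(\omega Q[t]-P[t]\big)-\ell\,(\phi_j-\phi_{j^+}).
\]
In an uncontested round $Z[t]=0$.

\begin{lemma}\label{lem:round}
The conditional mean of $Z[t]$ is at most $\bx$ in a Buy round. It is at most $\phi_j+\bx\delta+q(1+2\bx)$ in a Drain or Shadow round.
\end{lemma}

\begin{proof}
In every case the conditional mean of $U[t]$ is at most $pk\le\bx$. We split the other terms according to whether Alice's submission is useful.

In a Buy round the clone wins with probability at least $(1-p)Y$. By~\eqref{eq:phi}, the mean of $Z[t]$ is at most
\[
\bx+p\,\nu(\omega\ell-k)\pi_{11}+(1-p)\,\omega\ell\,\big(\nu\pi_{10}-g^{j-L}Y\big)\le\bx .
\]

In a Drain round we use $\omega\le1$, $p\le1/2$, and the fact that Alice pays for at least one round when she wins. The mean is at most
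\[
\bx+p\,\nu(\omega-k)\pi_{11}+(1-p)\,\nu(\pi_{10}-\pi_{01})\le\bx-\tfrac12\cdot2\bx=0 .
\]

In a Shadow round the Drain test has failed, so $\nu\pi_{01}\le\nu\pi_{10}+2\bx$. The mean is at most
\[
p\big(kY-\nu k\pi_{10}+\nu\pi_{01}\big)+(1-p)\,\nu(\omega-1)\pi_{00}\le p(k-1)(Y-\nu\pi_{10})+p(1+2\bx).
\]
The Buy test has also failed. So either $Y<\delta$, or $Y-\nu\pi_{10}\le(1-g^{j-L})Y\le1-g^{j-L}$. In both cases $p(k-1)(Y-\nu\pi_{10})\le\bx\delta+\phi_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Here $O(\cdot)$ depends only on $L$ and $\alpha$, and $o(\cdot)$ refers to $T\to\infty$ with the other parameters fixed. All estimates are uniform over Alice's strategies. Let $\tau$ be the last round before the adversary quits, or $T$ if it never does. Put
\[
U'=\sum_{t\le\tau}U[t],\qquad S=\sum_{t\le\tau}\nu[t]\big(\omega Q[t]-P[t]\big).
\]

\emph{Summing over windows.} Call a window \emph{dead} if one earlier reservation of Alice covers all of it, and \emph{live} otherwise. Dead windows contribute nothing to $U'+S$. In any window, a drop in $\phi$ is multiplied in $Z[t]$ by the number of remaining rounds. So, with sums taken over the window, $\sum_t\ell[t](\phi_{j[t]}-\phi_{j^+[t]})=\sum_t(\zeta-\phi_{j^+[t]})$. If $N$ is the number of rounds up to $\tau$ in live windows, then
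\[
U'+S=\zeta N+\sum_{t\le\tau,\ t\text{ live}}\big(Z[t]-\phi_{j^+[t]}\big).
\]
Uncontested rounds contribute at most zero to the last sum. Each Buy round raises the level with probability at least $\delta/2$, and the level rises at most $L$ times per window. Hence the expected number of Buy rounds is at most $(2L/\delta)\lceil T/w\rceil$. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:sum}
\E[U'+S]\le\zeta\,\E[N]+O(T/\sqrt w).
\end{equation}

\emph{Counting live rounds.} Alice has $U'/k$ demands served up to round $\tau$. All but possibly the last of these reservations end by round $\tau$, and each of those contains dead windows of total length at least $k-2w$. Since $U'\le T+k$, for large $T$ we get
\begin{equation}\label{eq:live}
N\le T-(U'/k-1)(k-2w)\le T-U'+5T/w .
\end{equation}

\emph{The multiplier.} Let $\Phi(D)=\max\{D,0\}^2/(2M)$. If $D$ changes by $\Delta$ during a window, then $\Phi$ increases by at most $\nu\Delta+\Delta^2/(2M)$. Each $|\Delta|$ is at most $wkR$. The values $|\Delta|$ sum to at most $LT$, the total number of credits. Therefore
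\begin{equation}\label{eq:pot}
S\ge\Phi(D[\tau])-\frac{wkR\cdot LT}{2M}=\Phi(D[\tau])-o(T).
\end{equation}

Combining~\eqref{eq:sum}, \eqref{eq:live} and~\eqref{eq:pot} gives
\[
(1+\zeta)\,\E[U']+\E\big[\Phi(D[\tau])\big]\le\zeta T+O(T/\sqrt w)+o(T).
\]
Both terms on the left are nonnegative. If the adversary quits, then $\Phi(D[\tau])\ge\e^2a^2T^2/(8M)$. Since $M=o(T)$, Markov's inequality shows that it quits with probability $o(1)$. As $U\le T+k$, it follows that $\E[U]\le\E[U']+o(T)$. By~\eqref{eq:phi} and $\vstar=a$,
\[
\E[U]\le\Big(\gstar+\frac\e2+O(w^{-1/2})+o(1)\Big)\vstar T .
\]
Taking first $k$ and then $T$ large completes the proof.
\end{proof}

\section{Finite Horizons for Single Resource Allocation}\label{sec:horizon}

We now set $L=1$ and drop all restrictions on the mechanism. We begin with a sharper analysis of the mechanism of~\cite{BFT23} with reserve $2$. Agent $i$ has $\alpha_iT$ credits. When the item is available, the highest affordable per-round bid wins and is paid for each round booked, with ties broken by a uniformly random order. A bid for more than one round must be at least $2$. Under the bidding policy of~\cite{BFT23}, Alice bids $2$ for $K$ rounds whenever $\req=1$ and she can afford it.

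\begin{theorem}\label{thm:quota}
Let Alice have any share $\alpha$ and any type distribution with durations at most $k$, and put $m=\alpha T/k$. Against any behavior of the others, this policy gives her
\[
\E[U]\ge\vstar T\Big(\frac12-\frac1{2\sqrt{\pi m}}-\frac3m\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Both theorems of this section use the mean central limit theorem, in the following form~\cite{Gol10}. Let $S$ be a sum of independent random variables with values in $[0,c]$, let $\varsigma^2$ be its variance, and let $\mathcal N$ be standard normal. Then for every $1$-Lipschitz function $\psi$,
\begin{equation}\label{eq:clt}
\big|\E\,\psi(S-\E S)-\E\,\psi(\varsigma\mathcal N)\big|\le c .
\end{equation}

The loss in Theorem~\ref{thm:quota} comes from turning Alice away when she happens to have more demands than average. A more flexible mechanism might forgive such fluctuations. The next theorem shows that this gains nothing.

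\begin{theorem}\label{thm:horizon}
Consider $n$ agents with equal shares. Each has type $(1,k)$ with probability $q=1/(k(n-1)+1)$ and type $(0,1)$ otherwise, so that $\vstar=1/n$. Put $m=T/(nk)$, and suppose that $m\to\infty$, $n/m\to\infty$ and $k/\sqrt m\to\infty$. For every mechanism and every profile of strategies, there are an agent and a deviation of the other agents under which her strategy yields
\[
\E[U]\le\vstar T\Big(\frac12-\frac{1-o(1)}{2\sqrt{\pi m}}\Big).
\]
The $o(1)$ term does not depend on the mechanism or the strategies.
\end{theorem}

The type distribution is the one used in~\cite{BFT23} to prove the bound $1/2$. In our deviation, each competitor independently pretends that her number of demands is above the median. Half of the time, Alice looks exactly like one of them. If the mechanism grants one more demand to every such agent, Alice gains half a demand in expectation. She also loses half a demand, because the item is available less often. The two effects cancel.

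\begin{proof}
\emph{Fictitious demands.} Give each agent $i$ a tape $X_i\in\{0,1\}^T$. Call a round \emph{available} if no earlier reservation covers it. In the $u$-th available round, agent $i$ runs her strategy as if her type were $(1,k)$ when $X_i(u)=1$, and $(0,1)$ otherwise. In the other rounds she uses a fresh draw from the true distribution. Let $\mathcal P$ be the law of an i.i.d.\ Bernoulli$(q)$ tape. Availability is decided before each round. So an agent whose tape has law $\mathcal P$, independently of the other tapes, has the true type process.

Let $N_i(u)$ be the number of ones among the first $u$ entries of $X_i$, and put $u_0=\lfloor(m/2-\sqrt m)/q\rfloor\le T$. Let $\mu$ be a median of $N(u_0)$ under $\mathcal P$. Let $f_0$ equal $2$ when $N(u_0)>\mu$ and $0$ when $N(u_0)<\mu$. When $N(u_0)=\mu$, give it the value in $[0,2]$ that makes $\E_{\mathcal P}f_0=1$. Put
\[
\delta=\sqrt{m/n},\qquad f=\delta+(1-\delta)f_0\in[\delta,2],
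\]
and let $\mathcal Q$ have density $f$ with respect to $\mathcal P$. Under $\mathcal Q$, the entries after $u_0$ are still i.i.d.\ Bernoulli$(q)$ and independent of the earlier ones. Under $\mathcal P$, the variance of $N(u_0)$ is $(1+o(1))m/2$. A median minimizes the mean absolute deviation, so~\eqref{eq:clt} gives
\begin{equation}\label{eq:delta}
\Delta:=\E_{\mathcal Q}N(u_0)-qu_0=(1-\delta)\,\E_{\mathcal P}|N(u_0)-\mu|=(1+o(1))\sqrt{m/\pi}.
\end{equation}

Let $A_i$ be the number of agent $i$'s tape demands that are served, and write $f_i=f(X_i)$. From now on, $\E$ refers to the experiment in which all tapes are drawn independently from $\mathcal Q$. By a change of measure, $k\,\E[A_i/f_i]$ is the true expected utility of agent $i$ when she follows her strategy and the others use tapes from $\mathcal Q$. Since $\vstar T=km$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\Big[\frac1n\sum_i\frac{A_i}{f_i}\Big]\le\frac m2-\frac\Delta2+o(\sqrt m).
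\end{equation}

\emph{Concentration.} Put $c_i=1/f_i-1/2\ge0$, and define
\[
H=\frac1n\sum_i\frac{N_i(u_0)}{f_i},\qquad C(u)=\frac1n\sum_ic_iN_i(u).
\]
Then $\E H=qu_0$. For $u\ge u_0$ we have $\E\,C(u)=qu-(qu+\Delta)/2=(qu-\Delta)/2$. Let
\[
\mathcal E=|H-\E H|+\max_{u_0\le u\le T}|C(u)-\E\,C(u)| .
\]
We have $\E c_i=1/2$, $\E c_i^2\le\E f_i^{-2}\le1/\delta$, $\E[N_i(u_0)^2/f_i^2]=O(m^2/\delta)$ and $qT\le2m$. Write $C(u)-\E\,C(u)$ as
\[
\big(C(u_0)-\E\,C(u_0)\big)+q(u-u_0)\Big(\frac1n\sum_ic_i-\frac12\Big)+\frac1n\sum_ic_i\big(N_i(u)-N_i(u_0)-q(u-u_0)\big).
\]
The third term is a martingale in $u$. By independence across agents, and Doob's inequality for the third term, the maximum over $u$ of the absolute value of each term has second moment $O(m^2/(n\delta))$. The same bound holds for $H-\E H$. Therefore
\[
\E[\mathcal E]=O\big(m/\sqrt{n\delta}\big)=O\big(\sqrt m\,(m/n)^{1/4}\big)=o(\sqrt m).
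\]

\emph{A bound on every sample path.} Let $F$ be the number of available rounds in $[T]$. A demand can be served only in an available round, and serving it makes the next $k-1$ rounds unavailable. Thus
\[
A_i\le N_i(F),\qquad F+(k-1)\sum_iA_i\le T+k-1 .
\]
If $F<u_0$, then $\frac1n\sum_iA_i/f_i\le H\le m/2-\sqrt m+\mathcal E$. For large $m$, this is at most $m/2-\Delta/2+\mathcal E$ by~\eqref{eq:delta}. If $F\ge u_0$, then $c_i\ge0$ gives
\[
\frac1n\sum_i\frac{A_i}{f_i}\le\frac1{2n}\sum_iA_i+C(F)\le\frac{T-F}{2n(k-1)}+\frac1{2n}+\frac{qF-\Delta}2+\mathcal E .
\]
Both $q$ and $1/(n(k-1))$ are at most $1/((n-1)(k-1))$. So the right side is at most
\[
\frac m2\Big(1+O\Big(\frac1n+\frac1k\Big)\Big)-\frac\Delta2+\mathcal E=\frac m2-\frac\Delta2+o(\sqrt m)+\mathcal E .
\]
Taking expectations proves~\eqref{eq:goal}.
\end{proof}

\appendix
\section{Deferred proof from Section~\ref{sec:horizon}}\label{app}

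\begin{proof}[Proof of Theorem~\ref{thm:quota}]
We may assume $m\ge2$ and $\vstar>0$, since otherwise the claim is trivial. Call a round a \emph{trial} if the item is available and a valid bid of $2$ by Alice would win, given the other bids and the tie-breaking order. Every other round is covered by a reservation with rate at least $2$. There are $T$ credits in all, so there are always at least $N=\lceil T/2\rceil$ trials.

Whether a round is a trial is decided independently of Alice's type in that round. Hence her types and request indicators at the first $N$ trials are i.i.d. Let $X_u$ be the value of $K\,\req$ at the $u$-th trial, let $S_u=X_1+\dots+X_u$, and put $B=\alpha T/2-k\ge0$. Let $\tau$ be the first $u\le N$ with $S_u>B$, or $N$ if there is none. Then $S_\tau\le\alpha T/2$, so Alice can afford, and wins, every request at the first $\tau$ trials. By Wald's identity,
\[
\E[U]\ge y\,\E[\tau],\qquad x\,\E[\tau]=\E[S_\tau]\ge\E\min\{S_N,B\}.
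\]

We next construct i.i.d.\ variables $X'_u\in[0,k]$ with mean $\alpha$, whose partial sums $S'_u$ satisfy
\begin{equation}\label{eq:normalize}
\E[U]\ge\frac{\vstar}{\alpha}\,\E\min\{S'_N,B\}.
\end{equation}
If $x\ge\alpha$, take $X'_u=\alpha X_u/x\le X_u$, and use $y/x=\vstar/\beta\ge\vstar/\alpha$. If $x<\alpha$, take
\[
X'_u=X_u+(k-X_u)\frac{\alpha-x}{k-x}\ge X_u .
\]
The corresponding stopping time $\tau'$ is at most $\tau$. Since $y\ge\vstar$, we get $\E[U]\ge\vstar\,\E[\tau']=(\vstar/\alpha)\,\E[S'_{\tau'}]$, which again gives~\eqref{eq:normalize}.

We have $\E S'_N\ge B$. The standard deviation $\varsigma$ of $S'_N$ satisfies $\varsigma\le\sqrt{N\alpha k}\le k\sqrt{m/2}+k$. By~\eqref{eq:clt},
\[
\E\min\{S'_N,B\}\ge B-\E\max\{\E S'_N-S'_N,0\}\ge B-\frac{\varsigma}{\sqrt{2\pi}}-k\ge\frac{\alpha T}2-\frac{k\sqrt m}{2\sqrt\pi}-3k .
\]
Substituting this into~\eqref{eq:normalize} and using $k=\alpha T/m$ proves the theorem.
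\end{proof}

\end{document}
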